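# On the limit laws of the likelihood ratio test in arbitrary models: a converse to Wilks' theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Volgushev showed that in Gaussian and Poisson mixtures the non-parametric likelihood ratio statistic has a limit only on the thin set of finite mixtures. We prove that restrictions of this kind hold in general models, with no parametrization, differentiability or convexity. Under the usual Donsker condition on the scores at the null, a limit law that is stable under root-$n$ perturbations of the null must be chi-square with an integer number of degrees of freedom. The nulls with any other limit form a $\sigma$-porous set. The nulls whose limit does not contain $\chi^2(k+1)$ as a convolution factor have Hausdorff dimension at most $k$ in the Hellinger metric, and Gaussian and Poisson mixtures attain this bound for every $k$. Under a Lindeberg condition alone, the nulls at which the statistic has asymptotic mean at most $d$ have dimension at most $d$, and tightness is possible only on a countable union of finite-dimensional sets.

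## 1 Introduction

The theorem of Wilks (1938) says that in a regular $d$-dimensional model the likelihood ratio test (LRT) can be calibrated by $\chi^2(d)$, whichever null distribution generated the data. For irregular models there is instead a long catalogue of special limit laws, and of cases with no limit at all; see Brazzale and Mameli (2024). Mixture models supply many of the entries.

Let $\mathcal F$ be a class of probability densities with respect to a measure $\mu$, and let $X_1,\dots,X_n$ be an i.i.d. sample from $f_0\in\mathcal F$. With $\ell_n(f):=\sum_i\log f(X_i)$, the statistic of interest is
$$
L_n(\mathcal F,f_0):=\sup_{f\in\mathcal F}\ell_n(f)-\ell_n(f_0).\tag{1}
$$
Existing theory passes from the geometry of $\mathcal F$ near $f_0$ to the law of (1). Chernoff (1954) and Drton (2009) use tangent cones, and Fan et al. (2000) use the shape of likelihood contours. Gassiat (2002), Liu and Shao (2003) and Azaïs et al. (2009) assume that the normalized scores form a Donsker class, which allows for loss of identifiability and for infinite-dimensional models.

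Zhang and Volgushev (2025, 2026) followed (1) as the null ranges over an entire non-parametric model. For Gaussian and Poisson mixtures over a bounded parameter set, they proved convergence at finite mixtures and divergence at all other nulls. Limits therefore exist only on a countable union of finite-dimensional pieces of the model. They attribute this to the extremal position of finite mixtures. Their proofs rest on moments and orthogonal polynomials.

This result raises three questions that make sense in any model.

- How large can the set of nulls with a tight LRT be?
- How many nulls can have a non-standard limit, and does the form of the limit restrict their number?
- Can a non-standard limit be free of the null? This is the "Wilks phenomenon" of Fan et al. (2001), the property that allows a limit to be tabulated.

For semi-algebraic models, stratification into manifolds shows that singular points are rare (Drton, 2009), but a general model has no such structure. Beran (1997), Drton and Williams (2011) and Tuvaandorj (2026) relate the validity of the bootstrap to local constancy of the limit law. They do not determine which laws can be locally constant.

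We answer the three questions. The arguments run in the direction opposite to the classical one: they recover the geometry of the model from the law of the scalar statistic (1).

## 2 Main results

We write $\mathbb N=\{0,1,\dots\}$, and $\chi^2(0)$ is the point mass at zero. The space $H:=L_2(\mu)$ is assumed separable, with norm $\|\cdot\|$, closed balls $B(u,r)$ and $B_r:=B(0,r)$. Metric notions in $\mathcal F$ refer to the Hellinger distance $h(f,f'):=\|\sqrt f-\sqrt{f'}\|$. Suprema of likelihoods are assumed measurable, and $Q_n(f)$ is the law of $2L_n(\mathcal F,f)$ under $f$.

Let $\chi(f,f_0):=\|f/f_0-1\|_{L_2(f_0d\mu)}$. The following conditions on $(\mathcal F,f_0)$ are those of Zhang and Volgushev (2025).

**(A1)** If $f\in\mathcal F$, then the segment from $f_0$ to $f$ lies in $\mathcal F$.

**(A2)** Every $f\ne f_0$ is absolutely continuous with respect to $f_0$ and has $0<\chi(f,f_0)<\infty$.

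**(A3)** The set $\mathcal S$ of scores $s_f:=(f/f_0-1)/\chi(f,f_0)$ is $f_0d\mu$-Donsker with a square integrable envelope.

We need only a local form of the last two. Call $f_0$ a *Donsker null* if (A2) and (A3) hold for some Hellinger ball $\mathcal U\subseteq\mathcal F$ around $f_0$, and $\sup_{f\notin\mathcal U}\ell_n(f)-\ell_n(f_0)\to-\infty$ in probability. The last requirement is void when $\mathcal U=\mathcal F$.

Examples are the finite mixtures discussed above and the fully supported nulls of any model on a finite sample space. The property passes to arbitrary submodels containing $f_0$, however rough. Let $\mathcal D$ be the set of Donsker nulls $f$ at which $Q_n(f)$ has a weak limit $Q(f)$.

A set $A\subseteq\mathcal F$ is *porous at* $f$ if there are $c>0$ and $f_j\to f$ in $\mathcal F\setminus\{f\}$ with $h(f_j,A)\ge c\,h(f_j,f)$. It is *porous* if it is porous at each of its points, and *$\sigma$-porous* if it is a countable union of porous sets. Porous sets are nowhere dense, so $\sigma$-porous sets are meagre. Finally, for a law $Q$ on $[0,\infty)$ put
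$$
\nu(Q):=\sup\{k\in\mathbb N:\ Q=\chi^2(k)*R\text{ for some law }R\text{ on }[0,\infty)\}.
$$

**Theorem 2.1.** *Let $\mathcal F$ be any model.*

1. *The set of $f\in\mathcal D$ for which $Q(f)\notin\{\chi^2(d):d\in\mathbb N\}$ is $\sigma$-porous.*
2. *For every $k\in\mathbb N$, the set $\{f\in\mathcal D:\nu(Q(f))\le k\}$ has Hausdorff dimension at most $k$.*

Part 1 says that convergence alone forces Wilks' theorem at typical nulls. If $\mathcal F$ is complete and $\mathcal D=\mathcal F$, the limit is chi-square on a residual set. Part 2 is an analogue for the LRT of the convolution theorem of Hájek (1970). Any subset of $\mathcal D$ of dimension greater than $k$, even a fractal one, contains nulls whose limit is a $\chi^2(k+1)$ variable plus an independent non-negative term.

The bound in part 2 is attained for all $k$ at once by the models that prompted it. Let $p_\theta$ be the $N(\theta,1)$ or Poisson$(\theta)$ density. Let $\Theta$ be a non-degenerate compact interval, contained in $(0,\infty)$ in the Poisson case. Let $\mathcal F$ consist of all $f_g=\int p_\theta\,dg(\theta)$ with $g$ a distribution on $\Theta$. By the results of Zhang and Volgushev (2025), $\mathcal D$ is the set of finite mixtures.

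**Proposition 2.1.** *In these models, suppose that $g_0$ has $J$ atoms, $e$ of which are endpoints of $\Theta$. Then $\nu(Q(f_{g_0}))=2J-1-e$, and $Q(f_{g_0})$ is not a chi-square law. For every $k\in\mathbb N$, the set in part 2 of Theorem 2.1 has dimension exactly $k$.*

Part 1 of Theorem 2.1 follows from a statement about a single null, given in Section 2.1. Section 2.2 treats tightness without the Donsker condition. All proofs are in the Supplement.

### 2.1 A converse to Wilks' theorem

Call the LRT *locally pivotal at $f_0$ with limit $Q$* if $Q_n(f_n)\to Q$ for every sequence $f_n\in\mathcal F$ with $h(f_n,f_0)=O(n^{-1/2})$. Define the rescaled model
$$
T_n:=\{v_n(f):f\in\mathcal F\},\qquad v_n(f):=2\sqrt n\,(\sqrt f-\sqrt{f_0}).
$$
Sets $A_j$ converge to a closed set $A$ if, for every $R$,
$$
\sup_{v\in A_j\cap B_R}\operatorname{dist}(v,A)\to0\quad\text{and}\quad\sup_{v\in A\cap B_R}\operatorname{dist}(v,A_j)\to0 .
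$$
The limit points of $(T_n)$ are the *tangent sets* at $f_0$. They need not be cones, and they may span an infinite-dimensional space.

**Theorem 2.2.** *Let $f_0$ be a Donsker null.*

1. *If the LRT is locally pivotal at $f_0$ with limit $Q$, then $Q=\chi^2(d)$ for some $d\in\mathbb N$. Moreover, along a set of sample sizes of logarithmic density one, every limit point of $(T_n)$ is a $d$-dimensional linear subspace.*
2. *Suppose that $(T_n)$ converges, as it does under (A1), or that every tangent set has a finite-dimensional span. Then the LRT is locally pivotal if and only if all tangent sets are linear subspaces of one finite dimension.*

A set $I$ has logarithmic density one if $\sum_{n\in I,\,n\le m}1/n\sim\log m$. Nothing is assumed about $Q$ in part 1. At Donsker nulls, the Wilks phenomenon therefore occurs only with the limits found by Wilks.

*Remark 2.1.* Let $f_0\in\mathcal D$. Suppose that some estimator of $Q_n(f_n)$ is consistent under every sequence $f_n$ as above. By contiguity the LRT is then locally pivotal, so $Q(f_0)$ is chi-square. Hence no method estimates a non-standard limit of (1) locally uniformly. This applies to every finite mixture in Proposition 2.1.

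The proof has three steps. First, the local nulls that share a given limit law form the zero set of a family of entire functions, and a recurrence argument turns this into a tangent set that is a union of lines. Second, pivotality bounds $Q$ from below near zero, so these lines span a finite-dimensional space. Third, pivotality gives equality in a Cramér–Rao inequality, so the lines fill that space. The use of analyticity is modelled on Kirchheim and Preiss (2002).

The passage to part 1 of Theorem 2.1 is in the spirit of the category argument of Putter and van Zwet (1996). Part 2 adapts Federer's dimension reduction from geometric measure theory, and ends with a classical completeness argument; compare Tuvaandorj (2026, Theorem 3.4).

### 2.2 Tightness without the Donsker condition

We now assume neither compactness of the scores nor existence of a limit. We keep only the Lindeberg condition, which makes individual local log likelihood ratios asymptotically normal.

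**(L)** For every $\varepsilon>0$, as $h(f,f_0)\to0$ in $\mathcal F$,
$$
\int(\sqrt f-\sqrt{f_0})^2\,\mathbf 1\{|\sqrt f-\sqrt{f_0}|>\varepsilon\sqrt{f_0}\}\,d\mu=o(h^2(f,f_0)).
$$

**Theorem 2.3.** *Let $\mathcal F$ be any model.*

1. *Let $d\ge0$ be real. The nulls that satisfy (L) and have $\limsup_n\mathbb E\min\{2L_n,x\}\le d$ for all $x>0$ form a set of packing dimension, and hence Hausdorff dimension, at most $d$.*
2. *The nulls that satisfy (L) and have $L_n=O_{\mathbb P}(1)$ form a countable union of sets of finite packing dimension.*
3. *The same is true of the nulls that satisfy (A1) and (A2) and at which $L_n$ does not diverge to infinity in probability.*

Regular models attain the bound in part 1. Part 3 applies to every convex model with finite chi-square divergences. For identifiable mixtures over a bounded Euclidean set, Zhang and Volgushev (2025, Theorem 2.2) locate the exceptional nulls among the finite mixtures. Part 3 shows that their finite-dimensional structure requires neither identifiability nor a Euclidean latent space.

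The sharp constant comes from comparing maximum likelihood with the posterior mean through the I-MMSE formula. Zadik (2026) used this comparison for Gaussian widths; see also Pathak and Zhivotovskiy (2026), and Wu and Verdú (2011) for the link between mean squared error and dimension.

### 2.3 The role of the assumptions

The Donsker condition in Theorem 2.2 cannot be replaced by (L). The location family with density proportional to $\exp(-|x-\theta|^\alpha)$, $0<\alpha<1/2$, satisfies (L), and its LRT is exactly pivotal. The limit is the supremum of a fractional Brownian motion with drift (Ibragimov and Has'minskii, 1981, Chapter VI). Its tail has order $x^{1/(2\alpha+1)-1}e^{-x/2}$ (Hüsler and Piterbarg, 1999), which matches no $\chi^2(d)$ with $d\in\mathbb N$.

Condition (L) cannot be dropped from Theorem 2.3. The uniform distributions on sets of Lebesgue measure one form an infinite-dimensional model with $L_n\equiv0$.

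## 3 Conclusions and discussion

The thinness of the set of tight nulls in Gaussian and Poisson mixtures is an instance of a general restriction. Under (L), the LRT can be tight only on countably many finite-dimensional pieces of a model. At Donsker nulls, the chi-square factor of the limit bounds the dimension of the piece, and only chi-square limits are locally stable.

Two questions remain open. We do not know whether the exceptional sample sizes allowed in part 1 of Theorem 2.2 can occur; by part 2, an example would need infinite-dimensional tangent sets and no tangent cone. We have also considered only the statistic (1). A classification of the pivotal limits of profile likelihood ratios would be of interest.

## 4 Supplement

### 4.1 The limit experiment

Let $Z$ be the isonormal Gaussian process on $H$. For $A\subseteq H$ put
$$
W(A):=\sup_{v\in A}\{2Z(v)-\|v\|^2\},
$$
where suprema are taken over countable dense subsets.

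Call $A$ *$D$-doubling* if no set $A\cap B(u,r)$ with $u\in A$ contains more than $D$ points at mutual distances exceeding $r/2$. We use Gaussian concentration and two consequences of the inequalities of Sudakov and Dudley (Ledoux and Talagrand, 1991).

**(G1)** If $A\subseteq B_1$ and $\mathbb EW(A)\le m$, then $\mathbb E\sup_AZ\le(m+1)/2$. Hence $A$ has at most $D(m)$ points at mutual distances exceeding $1/2$.

**(G2)** Let $A\ni0$ be $D$-doubling and $0<\eta\le R$. Then $A\cap B_R$ contains an $\eta$-net of at most $D^2(R/\eta)^{\log_2D}$ points. Hence $\mathbb E\sup_{A\cap B_R}Z\le C_DR$ and
$$
\mathbb E\sup\{Z(v)-Z(v'):v,v'\in A\cap B_R,\ \|v-v'\|\le\eta\}\le C_D\,\eta\sqrt{\log(2R/\eta)}.
$$

**Lemma 4.1.** *Suppose that $(\mathcal U,f_0)$ satisfies (A2) and that its score set is totally bounded in $L_2(f_0d\mu)$. Write $\chi=\chi(f,f_0)$. Then $c\chi\le h(f,f_0)\le\chi$ on $\mathcal U$ for some $c>0$, and, uniformly as $\chi\to0$,*
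$$
\|2(\sqrt f-\sqrt{f_0})-\chi s_f\sqrt{f_0}\|=o(\chi).
$$

*Proof.* The closure of $\mathcal S$ is compact and consists of functions with mean zero and norm one. It is therefore uniformly square integrable, and the norms of the negative parts $s_-$ are bounded away from zero. For $x\ge-1$,
$$
x_-/2\le|\sqrt{1+x}-1|\le|x|,\qquad|2(\sqrt{1+x}-1)-x|\le|x|\min\{1,|x|\}.
$$
Apply these inequalities with $x=\chi s_f$. ∎

Fix a Donsker null $f_0$. Let $\mathcal K$ be the closure in $H$ of $\{s\sqrt{f_0}:s\in\mathcal S\}$, which is a compact set of unit vectors, and let $\mathcal C:=\{0\}\cup\{tv:t>0,\ v\in\mathcal K\}$. By (A3) we may take $Z$ continuous and positively homogeneous on $\mathcal C$. The variable $\xi:=\sup_{\mathcal C\cap B_1}|Z|$ has finite moments.

Closed bounded subsets of $\mathcal C$ are compact. Hence the closed subsets of $\mathcal C$ that contain $0$ form a compact metrizable space $\mathfrak X$, on which dilations act continuously. For $T\in\mathfrak X$ we have $0\le W(T)\le\xi^2$. Continuity of $Z$ and the bound $|Z(v)|\le\xi\|v\|$ give
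$$
W(T_j-u_j)\to W(T-u)\ \text{ a.s.}\qquad\text{if }T_j\to T\text{ in }\mathfrak X\text{ and }u_j\to u\text{ in }\mathcal C.\tag{2}
$$
By the Cameron–Martin formula, for $u\in H$ and measurable $\psi\ge0$,
$$
\mathbb E\,\psi(W(T-u))=\mathbb E\Big[\psi\big(W(T)-2Z(u)+\|u\|^2\big)\,e^{Z(u)-\|u\|^2/2}\Big].\tag{3}
$$

Let $G\in\mathfrak X$ be the closure of $\{(f-f_0)/\sqrt{f_0}:f\in\mathcal U\}$. By Lemma 4.1, the sequences $T_n$ and $\sqrt n\,G$ have the same limits along subsequences. The family $\mathfrak T$ of tangent sets is thus the set of limit points of $\tau G$ as $\tau\to\infty$. It is non-empty, compact and invariant under dilations.

**Lemma 4.2.** *Suppose that $T_n\to T$ and $v_n(f_n)\to u$ along a sequence of sample sizes tending to infinity, where $f_n\in\mathcal F$. Then $Q_n(f_n)$ converges along this sequence to the law of $W(T-u)$.*

*Proof.* Put $t_f:=\sqrt n\,\chi(f,f_0)$. Lemma 4.6 and the proof of Theorem 2.4 in Zhang and Volgushev (2025), which follow Gassiat (2002), give two facts without using (A1). First,
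$$
\sup\{t_f:f\in\mathcal U,\ \ell_n(f)\ge\ell_n(f_0)\}=O_{\mathbb P}(1).
$$
Second, uniformly over $f\in\mathcal U$ with $t_f$ bounded,
$$
2\{\ell_n(f)-\ell_n(f_0)\}=2t_f\,\mathbb G_n(s_f)-t_f^2+o_{\mathbb P}(1),
$$
where $\mathbb G_n$ is the empirical process. By (A3), Lemma 4.1 and the extended continuous mapping theorem, under $f_0$,
$$
\big(2L_n(\mathcal F,f_0),\ 2\{\ell_n(f_n)-\ell_n(f_0)\}\big)\to\big(W(T),\ 2Z(u)-\|u\|^2\big)
$$
in distribution. The difference of the two coordinates on the left is $2L_n(\mathcal F,f_n)$. Le Cam's third lemma and (3) finish the proof. ∎

For a law $Q$ on $[0,\infty)$ and $T\in\mathfrak X$, define
$$
\Pi_Q(T):=\{u\in H:\ W(\tau(T-u))\sim Q\text{ for all }\tau>0\}.
$$
By Lemma 4.2 and the dilation invariance of $\mathfrak T$, the following are equivalent:

- the LRT is locally pivotal with limit $Q$;
- $W(T-u)\sim Q$ whenever $u\in T\in\mathfrak T$;
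- $T\subseteq\Pi_Q(T)$ for all $T\in\mathfrak T$.

Call $\Phi:H\to\mathbb R$ *entire* if $\Phi=\sum_k\Phi_k$, where $\Phi_k$ is a homogeneous polynomial of degree $k$ with $|\Phi_k(u)|\le c_k\|u\|^k$, and $\sum_kc_kR^k<\infty$ for all $R$. Such a function is smooth, and it is analytic on every finite-dimensional affine subspace.

**Lemma 4.3.** *We have $\Pi_Q(T)\subseteq T$. With $\widehat Q(\beta):=\int e^{-\beta x/2}dQ(x)$, the set $\Pi_Q(T)$ is the common zero set of the entire functions*
$$
\Phi^{\tau,\beta}(u):=\mathbb E\big[e^{-\beta W(\tau T)/2+(1+\beta)\tau Z(u)}\big]-\widehat Q(\beta)\,e^{(1+\beta)\tau^2\|u\|^2/2},\qquad\tau,\beta>0.
$$

*Proof.* Suppose that $\operatorname{dist}(u,T)=\eta>0$. Then $|Z(v)-Z(u)|\le\xi'\|v-u\|$ on $T$ for a finite random variable $\xi'$. Hence
$$
W(\tau(T-u))\le\sup_{t\ge\tau\eta}(2\xi't-t^2)\to-\infty\qquad(\tau\to\infty),
$$
and $u\notin\Pi_Q(T)$.

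By (3), the equation $\Phi^{\tau,\beta}(u)=0$ says that $\mathbb Ee^{-\beta W(\tau(T-u))/2}=\widehat Q(\beta)$, and these transforms determine the law. Finally, $W(\tau T)\ge0$ and $\mathbb E|Z(u)|^k\le k^{k/2}\|u\|^k$. Expanding the exponentials in $u$ therefore shows that $\Phi^{\tau,\beta}$ is entire. ∎

### 4.2 Proof of Theorem 2.2

Call $T\in\mathfrak X$ *recurrent* if $\tau_jT\to T$ for some sequence $\tau_j\to\infty$.

**Proposition 4.1.** *If $T$ is recurrent and $T\subseteq\Pi_Q(T)$, then $T$ is a linear subspace of some finite dimension $d$, and $Q=\chi^2(d)$.*

*Proof.* By Lemma 4.3, $T=\Pi_Q(T)$.

*Step 1: $T$ is a union of lines through $0$.* Let $\Phi=\sum_k\Phi_k$ be an entire function that vanishes on $T$. We show by induction that every $\Phi_k$ vanishes on $T$. Assume this for all degrees below $k$. Given $u\in T$, choose $u_j\in T$ with $\tau_ju_j\to u$. Then
$$
0=\tau_j^k\Phi(u_j)=\Phi_k(\tau_ju_j)+O(1/\tau_j)\to\Phi_k(u).
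$$
It follows that $\Phi(tu)=0$ for all $u\in T$ and all real $t$, negative values included. Applying this to each $\Phi^{\tau,\beta}$ gives $tu\in\Pi_Q(T)=T$.

*Step 2: $T$ has a finite-dimensional span.* The law $Q$ has finite mean, because $W(T)\le\xi^2$. Applying (G1) to $r^{-1}(T-u)\cap B_1$ for $u\in T$ and $r>0$ shows that $T$ is $D$-doubling for some $D$. Put $a:=\log_2D$.

Choose $R$ with $\mathbb P(2\xi\le R)\ge3/4$. On this event the supremum defining $W(T)$ is attained in $B_R$. Take an $\eta$-net of $T\cap B_R$ with $O(\eta^{-a})$ points. By (G2) and Markov's inequality, for small $\eta$, with probability at least $1/2$ one of the events
$$
\Omega_u:=\{W(T)-2Z(u)+\|u\|^2\le\sqrt\eta\},\qquad u\text{ in the net},
$$
occurs. Hence $\mathbb P(\Omega_u)\ge c\eta^a$ for some $u\in T\cap B_R$. Since $W(T-u)\sim Q$, formula (3) and the Cauchy–Schwarz inequality give
$$
Q[0,\sqrt\eta]=\mathbb E\big[\mathbf 1_{\Omega_u}e^{Z(u)-\|u\|^2/2}\big]\ge\mathbb P(\Omega_u)^2e^{-R^2}\ge c'\eta^{2a}.
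$$
Suppose that $T$ contains $N$ linearly independent unit vectors $e_i$. By Step 1, $W(T)\ge\max_iZ(e_i)^2$, so $Q[0,\sqrt\eta]=O(\eta^{N/4})$. Therefore $N\le8a$.

*Step 3: $T$ equals its span.* Identify the span with $\mathbb R^d$. The case $d=0$ is trivial, so let $d\ge1$. By Step 1,
$$
\rho(x):=\max\{\langle x,e\rangle:e\in T,\ \|e\|=1\}
$$
is a norm, $\rho(x)\le\|x\|$, and $W(T)=\rho(Z)^2$ with $Z\sim N(0,I_d)$.

For $u\in T$ we have $\Phi^{1,\beta}(u/\sqrt{1+\beta})=0$. After the substitution $x=\sqrt{1+\beta}\,z$, this reads $\mathbb Ee^{\langle Y_\beta,u\rangle}=e^{\|u\|^2/2}$, where $Y_\beta$ has density proportional to
$$
\exp\Big(-\frac{\beta\rho(x)^2+\|x\|^2}{2(1+\beta)}\Big).
$$
Let $\beta\to\infty$. By dominated convergence, the same identity holds for a vector $Y$ with density proportional to $e^{-\rho(x)^2/2}$. Its covariance matrix $\Sigma$ is positive definite, and
$$
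u^\top\Sigma u=\|u\|^2\qquad\text{for all }u\in T.\tag{4}
$$
For almost every $x$, the gradient $\gamma(x)$ of $\rho^2/2$ equals $\rho(x)e$, where $e$ attains the maximum defining $\rho(x)$. Thus $\gamma(x)\in T$ and $\|\gamma(x)\|^2=\langle\gamma(x),x\rangle$. Integration by parts gives $\mathbb E\langle\gamma(Y),Y\rangle=d$. Using (4),
$$
\mathbb E\|\Sigma^{1/2}\gamma(Y)-\Sigma^{-1/2}Y\|^2=\mathbb E\|\gamma(Y)\|^2-2d+d=0.
$$
Hence $\Sigma^{-1}x\in T$ for almost every $x$. As $T$ is closed, $T=\mathbb R^d$ and $Q=\chi^2(d)$. ∎

*Proof of Theorem 2.2, part 1.* Let $\lambda_m$ be the law on $\mathfrak X$ of $\sqrt t\,G$ when $\log t$ is uniform on $[0,\log m]$. Every weak limit point $\lambda$ of $(\lambda_m)$ is invariant under dilations and is carried by $\mathfrak T$. By Poincaré's recurrence theorem for the map $T\mapsto2T$, $\lambda$-almost every $T$ is recurrent.

Proposition 4.1 now gives $Q=\chi^2(d)$. It also shows that every such $\lambda$ is carried by the closed set $\mathfrak V\subseteq\mathfrak X$ of $d$-dimensional subspaces. If $\Delta_n$ is the distance in $\mathfrak X$ from $\sqrt n\,G$ to $\mathfrak V$, it follows that
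$$
\frac1{\log m}\sum_{n\le m}\frac{\Delta_n}n\to0.
$$
A bounded non-negative sequence with this property tends to zero along a set of logarithmic density one. ∎

*Proof of Theorem 2.2, part 2.* If every tangent set is a $d$-dimensional subspace, then $W(T-u)\sim\chi^2(d)$ whenever $u\in T\in\mathfrak T$, and the LRT is locally pivotal. Conversely, assume local pivotality, so that $Q=\chi^2(d)$.

If $(T_n)$ converges, part 1 identifies its limit as a $d$-dimensional subspace. Under (A1) the ball $\mathcal U$ is star-shaped, so $\tau G$ increases with $\tau$ and therefore converges.

Now let $T\in\mathfrak T$ span $\mathbb R^N$. If $d=0$, then $W(T)=0$ and $T=\{0\}$, so let $d\ge1$. We use the following theorem of Preiss (1987); see De Lellis (2008, Chapter 6).

*Let $\sigma$ be a measure on $\mathbb R^N$ whose support contains $0$, such that $\sigma(B(u,r))=\omega_dr^d$ for all $u$ in the support and all $r>0$, where $\omega_d$ is the volume of the unit ball of $\mathbb R^d$. Then $r^{-d}\sigma(r\,\cdot)$ converges as $r\to\infty$. If the limit is supported in a $d$-plane, then $\sigma$ is Lebesgue measure on a $d$-plane.*

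For $u\in T$ and $y=u+Z/\tau$ we have
$$
W(\tau(T-u))=\tau^2\{\|y-u\|^2-\operatorname{dist}(y,T)^2\}\sim\chi^2(d).
$$
Take $\tau^2=a+b$ with $a,b>0$, and evaluate the moment generating function at $b/(2a+2b)$. With $d\sigma_b(y):=(b/2\pi)^{(N-d)/2}e^{-b\operatorname{dist}(y,T)^2/2}dy$, the result is
$$
\int e^{-a\|y-u\|^2/2}\,d\sigma_b(y)=\Big(\frac{2\pi}a\Big)^{d/2}\Big(\frac b{a+b}\Big)^{(N-d)/2}.
$$
Along a sequence $b\to\infty$, the measures $\sigma_b$ converge vaguely to a measure $\sigma$ supported in $T$. The identity with $a/2$ in place of $a$ controls the tails, so $\int e^{-a\|y-u\|^2/2}d\sigma=(2\pi/a)^{d/2}$ for all $a>0$. By uniqueness of Laplace transforms, $\sigma(B(u,r))=\omega_dr^d$ for all $u\in T$. In particular, $\sigma$ has support $T$.

The limit points of $T/r$ as $r\to\infty$ form a compact, dilation invariant subset of $\mathfrak T$. By Birkhoff's recurrence theorem one of them is recurrent, and by Proposition 4.1 it is a $d$-plane. The limit of $r^{-d}\sigma(r\,\cdot)$ is supported in this plane. Preiss's theorem shows that $T$ is a $d$-plane. ∎

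### 4.3 Proof of Theorem 2.1

Fix a metric for weak convergence of laws on $[0,\infty]$, and a countable base $\mathscr O$ of open sets.

*Proof of part 1.* For $O\in\mathscr O$ and $m\ge1$, let
$$
A_{O,m}:=\{f\in\mathcal F:Q_n(f)\in O\text{ for all }n\ge m\}.
$$
The points of $A_{O,m}$ at which $A_{O,m}$ is porous form a porous set. Let $\mathcal N$ be the union of these countably many sets, and let $f_0\in\mathcal D\setminus\mathcal N$.

Take $u\in T\in\mathfrak T$. Along a subsequence, $T_n\to T$ and $v_n(f_n)\to u$ for some $f_n\in\mathcal F$. If $O$ contains $Q(f_0)$, then $f_0\in A_{O,m}$ for some $m$, and $A_{O,m}$ is not porous at $f_0$. So there are $f_n'\in A_{O,m}$ with $h(f_n',f_n)=o(n^{-1/2})$, and then $v_n(f_n')\to u$.

By Lemma 4.2, the law of $W(T-u)$ lies in the closure of $O$. Since $O$ was arbitrary, this law is $Q(f_0)$. The LRT is thus locally pivotal at $f_0$, and Theorem 2.2 applies. ∎

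*Proof of part 2.* We give $\mathcal F$ the metric $2h$. Write $\mathcal H^a$ for Hausdorff measure, and let $\mathcal H^a_\infty(A)$ be the infimum of $\sum_i(\operatorname{diam}U_i)^a$ over countable covers of $A$. Call $x\in A$ a *thick point* of $A$ if
$$
\mathcal H^a_\infty(A\cap B(x,r))\ge r^a/2\quad\text{for arbitrarily small }r>0.
$$
For any subset $A$ of a separable metric space, $\mathcal H^a$-almost every point of $A$ is thick (Federer, 1969, 2.10.19). Also, if $E_j\to E$ in Hausdorff distance and $E$ is compact, then $\mathcal H^a_\infty(E)\ge\limsup_j\mathcal H^a_\infty(E_j)$, because an open cover of $E$ eventually covers $E_j$.

Let $\mathcal E:=\{f\in\mathcal D:\nu(Q(f))\le k\}$, and suppose that $\mathcal H^a(\mathcal E)>0$ for some $a>k$.

*Step 1: a tangent set with many pivotal points.* Let $\Gamma$ range over the finite subsets of a countable dense subset of $H$. Let $A(O,\Gamma,j,m)$ be the set of $f\in\mathcal E\cap A_{O,m}$ such that
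$$
\operatorname{dist}\Big(\frac{\sqrt{f'}-\sqrt f}{h(f',f)},\Gamma\Big)\le\frac1j\qquad\text{whenever }f'\in\mathcal F\text{ and }0<h(f',f)\le\frac1m.\tag{5}
$$
There are countably many such sets. We can therefore choose a non-isolated $f_0\in\mathcal E$ that is a thick point of each of them to which it belongs. Let $\mathcal K$, $\mathcal C$ and $\mathfrak X$ refer to $f_0$, and put $Q:=Q(f_0)$.

For each $j\ge1$, choose $O_j\ni Q$ of diameter at most $1/j$, and $\Gamma_j$ within Hausdorff distance $1/(2j)$ of $\mathcal K$. By Lemma 4.1, $f_0\in A_j:=A(O_j,\Gamma_j,j,m_j)$ for some $m_j$. Choose $r_j\le1/(jm_j)$ with $\mathcal H^a_\infty(A_j\cap B(f_0,r_j))\ge r_j^a/2$, and put $w_j(f):=2(\sqrt f-\sqrt{f_0})/r_j$.

By Lemma 4.1 and compactness, along a subsequence $w_j(\mathcal F)\to T\in\mathfrak X$, and $w_j(A_j)\cap B_1$ converges in Hausdorff distance to a compact set $E$. We claim that
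$$
0\in E\subseteq B_1\cap\Pi_Q(T),\qquad\mathcal H^a_\infty(E)\ge\tfrac12,\qquad T-u\subseteq\mathcal C\ \text{ for all }u\in E.\tag{6}
$$
The second property follows from the choice of $r_j$, and the third from (5). For the first, take $f_j\in A_j$ with $w_j(f_j)\to u\in E$, and let $\tau>0$. The sample sizes $n_j:=\lceil\tau^2/r_j^2\rceil$ eventually exceed $m_j$, so $Q_{n_j}(f_j)\to Q$. Lemma 4.2 then gives $W(\tau(T-u))\sim Q$.

*Step 2: a pivotal subspace.* By (2), the pairs $(E,T)$ with $E$ compact, $T\in\mathfrak X$ and (6) form a sequentially compact family. Let $P_E$ be the orthogonal projection onto the closed span of $E$. For an orthonormal basis $(e_i)$ of $H$, put
$$
\kappa(E):=\sum_i2^{-i}\|P_Ee_i\|^2.
$$
This function is lower semicontinuous, since $\|P_Ee\|^2=\sup\{2\langle e,v\rangle-\|v\|^2:v\in\operatorname{span}E\}$. Choose a pair $(E,T)$ that minimizes $\kappa$, and let $V$ be the closed span of $E$. We show that $V\subseteq\Pi_Q(T)$.

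Otherwise, Lemma 4.3 gives an entire function $\Phi$ that vanishes on $E$ but not on $V$. At each $u\in E$, consider a non-vanishing partial derivative of $\Phi$ of least order, taken along a fixed orthonormal basis of $V$. Removing one differentiation gives a partial derivative $\Psi$ with $\Psi(u)=0$ and $\nabla_V\Psi(u)\ne0$. There are countably many partial derivatives, so for one of them the set
$$
E_\Psi:=\{u\in E:\Psi(u)=0,\ \nabla_V\Psi(u)\ne0\}
$$
has positive $\mathcal H^a$-measure.

Let $u$ be a thick point of $E_\Psi$, with corresponding radii $\eta_j\to0$. The pairs
$$
\Big(\overline{\eta_j^{-1}(E_\Psi-u)\cap B_1},\ \eta_j^{-1}(T-u)\Big)
$$
again satisfy (6). Let $(E',T')$ be a limit point. Since $\Psi$ vanishes on $E_\Psi$, the set $E'$ lies in $V$ and is orthogonal to $\nabla_V\Psi(u)$. Hence $\kappa(E')<\kappa(E)$, a contradiction.

*Step 3: the convolution factor.* We now have $V\subseteq\Pi_Q(T)\subseteq T\subseteq\mathcal C$. So $V$ is locally compact and has finite dimension $N$. As $\mathcal H^a_\infty(E)>0$, we have $N\ge a>k$.

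Let $Z_V$ be the standard normal vector representing $Z$ on $V$. Since $V\subseteq T$, the variable $U:=W(T)-\|Z_V\|^2$ is non-negative. Put $\gamma_\beta(z):=\mathbb E[e^{-\beta U/2}\mid Z_V=z]$. For $u\in V$, the equation $\Phi^{1,\beta}(u)=0$ becomes
$$
(2\pi)^{-N/2}\int_Ve^{-(1+\beta)\|z-u\|^2/2}\gamma_\beta(z)\,dz=\widehat Q(\beta).
$$
By completeness of the normal location family, $\gamma_\beta$ is constant almost everywhere, for every $\beta>0$. Hence $U$ is independent of $Z_V$, and $\nu(Q)\ge N>k$. This contradicts $f_0\in\mathcal E$. ∎

### 4.4 Proof of Proposition 2.1

Put $f_0:=f_{g_0}$, $k:=2J-1-e$ and $\psi(\theta):=(p_\theta-f_0)/\sqrt{f_0}$. The map $\psi:\Theta\to H$ is smooth, because $f_0$ dominates a positive multiple of some $p_{\theta_0}$. The only tangent set $T$ is the closed convex cone generated by $\psi(\Theta)$.

Let $V$ be spanned by the values of $\psi$ at all atoms and of $\psi'$ at the interior atoms. Since $\int\psi\,dg_0=0$, the cone $T$ contains $\pm\psi(\theta_j)$ for each atom $\theta_j$. Taking difference quotients gives $V\subseteq T$.

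Every polynomial $\pi(\theta)$ has a polynomial unbiased estimator $q(X)$. The vector $w_\pi:=q\sqrt{f_0}\in H$ satisfies
$$
\langle w_\pi,\psi(\theta)\rangle=\pi(\theta)-\int\pi\,dg_0.
$$
By Hermite interpolation, $\int\psi\,dg_0=0$ is the only linear relation among the $k+1$ generators of $V$, so $\dim V=k$. With $T':=T\cap V^\perp$, convexity gives $T=V\oplus T'$. Hence $Q(f_0)$ is the convolution of $\chi^2(k)$ with the law of $W(T')$.

Choose $\pi\ge0$ on $\Theta$ with double zeros at the interior atoms, simple zeros at the endpoint atoms, and no other zeros. Then $w_\pi\perp V$, while $\langle w_\pi,\psi(\theta)\rangle>0$ away from the atoms. Thus $T'\ne\{0\}$.

By Taylor's theorem, $\operatorname{dist}(\psi(\theta),V)\le C\pi(\theta)$ on $\Theta$. By convexity, $\|v\|\le C\langle w_\pi,v\rangle$ on $T'$. On the event $\{\xi\le t/C\}$, which has positive probability for large $t$, the shifted process $Z(v)-t\langle w_\pi,v\rangle$ is non-positive on $T'$. The Cameron–Martin theorem gives $\mathbb P(W(T')=0)>0$.

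Therefore $Q(f_0)[0,x]\asymp x^{k/2}$ as $x\to0$, and $\nu(Q(f_0))=k$. The mean of $Q(f_0)$ exceeds $k$, so it is not a chi-square law.

Finally, let $k\ge1$. Every interior point of the space of the first $k$ moments on $\Theta$ is attained by a distribution with $2J-e=k+1$; these are the principal representations (Karlin and Studden, 1966, Chapter II). The moments of $g$ are Hellinger-Lipschitz functions of $f_g$, because they have unbiased estimators with uniformly bounded second moments. So $\{\nu\le k\}$ has dimension at least $k$, and Theorem 2.1 gives equality. For $k=0$ the set consists of two points. ∎

### 4.5 Proof of Theorem 2.3

We begin with a truncation bound. Suppose that $0\in A$ and that $S_R:=\sup_{A\cap B_R}Z$ satisfies $\mathbb ES_R\le KR$ for all $R\ge1$. Then
$$
\mathbb EW(A)\le\mathbb EW(A\cap B_R)+C_K/R^2\qquad(R\ge1).\tag{7}
$$
Indeed, $W(A)\le W(A\cap B_R)+\sum_{i\ge1}(2S_{2^iR}-4^{i-1}R^2)_+$. Moreover $(2x-b)_+\le(2x)^4/b^3$ for $x\ge0$ and $b>0$, and $\mathbb ES_R^4\le C_K'R^4$ by Gaussian concentration.

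Let $M:=\{2\sqrt f:f\in\mathcal F\}$. For $u\in M$, let $\mathscr A_{p,\tau}(u)$ be the family of sets $A$ with $0\in A\subseteq\tau(M-u)\cap B_p$ and $|A|\le p$. Define
$$
\delta(u):=\sup_{p\ge1}\ \limsup_{\tau\to\infty}\ \sup_{A\in\mathscr A_{p,\tau}(u)}\mathbb EW(A).
$$

**Lemma 4.4.** *For every real $d\ge0$, the set $\{u\in M:\delta(u)\le d\}$ has packing dimension at most $d$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and let $D:=D(d+1)$ be as in (G1). By (7) and (G2), there is an integer $p\ge D+2$ with the following property. Every $D$-doubling set $E'\ni0$ has a subset $A\ni0$ with $A\subseteq B_p$, $|A|\le p$ and $\mathbb EW(E')\le\mathbb EW(A)+\varepsilon$. To find it, first truncate to a large ball and then take a fine net.

Let $M_m$ be the set of $u\in M$ such that $\mathbb EW(A)\le d+\varepsilon$ for all $\tau\ge m$ and all $A\in\mathscr A_{p,\tau}(u)$. These sets cover $\{\delta\le d\}$. By separability, it suffices to bound the upper box dimension of a set $E\subseteq M_m$ of diameter at most $1/m$.

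By (G1) with $\tau=1/r$, the set $E$ satisfies the $D$-doubling condition at radii $r\le1/m$. The bound on its diameter extends this to all radii. The choice of $p$ now gives
$$
\mathbb EW(\tau(E-u))\le d':=d+2\varepsilon\qquad(u\in E,\ \tau\ge m).\tag{8}
$$

Let $A\subseteq E$ be finite and $\eta$-separated. Let $\vartheta$ be uniform on $A$ and independent of $Z$. Observe $Y_\tau=\tau\vartheta+Z$ in the span of $A$, and let $\hat\vartheta_\tau$ be the maximum likelihood estimator over $A$. Put
$$
\varphi(\tau):=\mathbb E\max_{v\in A}\{2Z(v-\vartheta)-\tau\|v-\vartheta\|^2\}.
$$
The maximizer is $\hat\vartheta_\tau$, which is almost surely unique. Hence $\varphi$ is convex and $-\varphi'(\tau)=\mathbb E\|\hat\vartheta_\tau-\vartheta\|^2$. By (8), $0\le\varphi(\tau)\le d'/\tau$ for $\tau\ge m$.

Let $I(\tau)$ be the mutual information between $\vartheta$ and $Y_\tau$. The I-MMSE formula (Guo et al., 2005) states that $I'(\tau)=\tau\,\mathbb E\|\vartheta-\mathbb E[\vartheta\mid Y_\tau]\|^2$. Thus $I'(\tau)\le-\tau\varphi'(\tau)$, and $I(m)\le1/2$ by the bound on the diameter. Integration by parts gives
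$$
I(\tau)\le\tfrac12+m\varphi(m)+\int_m^\tau\varphi(t)\,dt\le\tfrac12+d'+d'\log(\tau/m).
$$
For $\tau\ge2m$, convexity gives $-\varphi'(\tau)\le2\varphi(\tau/2)/\tau\le4d'/\tau^2$. For small $\eta$, take $\tau=2\sqrt{d'/\varepsilon}/\eta$. Then $\mathbb P(\hat\vartheta_\tau\ne\vartheta)\le\varepsilon$, and Fano's inequality yields
$$
(1-\varepsilon)\log|A|\le I(\tau)+\log2\le d'\log(1/\eta)+C,
$$
with $C$ independent of $\eta$ and $A$. So $E$ has upper box dimension at most $d'/(1-\varepsilon)$. Let $\varepsilon\to0$. ∎

It remains to bound $\delta(u_0)$, where $u_0:=2\sqrt{f_0}$.

*Proof of parts 1 and 2.* Assume (L). Let $f_{n,1},\dots,f_{n,p}\in\mathcal F$ be such that the Gram matrix of the vectors $v_n(f_{n,i})$ converges to some $\Sigma$. Put $\zeta_i:=\sqrt{f_{n,i}/f_0}-1$. Condition (L) gives $\int_{\{f_0=0\}}f_{n,i}\,d\mu=o(1/n)$ and the Lindeberg condition for $\zeta_i$. Therefore
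$$
n\mathbb E\zeta_i\to-\Sigma_{ii}/8,\qquad n\mathbb E\zeta_i\zeta_j\to\Sigma_{ij}/4,
$$
and, in probability, $\max_l|\zeta_i(X_l)|\to0$ and $\sum_l\zeta_i(X_l)^2\to\Sigma_{ii}/4$.

Expand $\ell_n(f_{n,i})-\ell_n(f_0)=2\sum_l\log(1+\zeta_i(X_l))$ to second order. These differences are jointly asymptotically normal, with means $-\Sigma_{ii}/2$ and covariance $\Sigma$, and $L_n$ dominates their maximum. Taking $n=\lfloor\tau^2\rfloor$ and arguing along subsequences, we obtain
$$
\limsup_{\tau\to\infty}\ \sup_{A\in\mathscr A_{p,\tau}(u_0)}\mathbb E\psi(W(A))\le\limsup_{n\to\infty}\mathbb E\psi(2L_n)\tag{9}
$$
for every $p$ and every bounded, continuous, non-decreasing $\psi$.

For fixed $p$ the variables $W(A)$ are uniformly integrable. Under the hypothesis of part 1, take $\psi=\min\{\cdot,x\}$ in (9) and let $x\to\infty$. This gives $\delta(u_0)\le d$, and Lemma 4.4 applies.

For part 2, choose $x>0$ with $\limsup_n\mathbb P(2L_n>x)<1/2$, and fix $p$. By (9), for large $\tau$, every $A\in\mathscr A_{p,\tau}(u_0)$ has $\mathbb P(W(A)>x+1)<1/2$. For $1\le R\le p$, apply this to $R^{-1}(A\cap B_R)\in\mathscr A_{p,\tau/R}(u_0)$. It shows that $S_R/R$ has median at most $x/2+1$. Its variance is at most one, so $\mathbb ES_R\le KR$ with $K:=x/2+2$. This extends to $R>p$, because $A\subseteq B_p$.

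Now (7) with $R=1$ gives $\delta(u_0)\le2K+C_K<\infty$. Apply Lemma 4.4 with $d=1,2,\dots$. ∎

*Proof of part 3.* By Lemma 4.5 of Zhang and Volgushev (2025), conditions (A1) and (A2) imply
$$
2L_n\ge\max_{s\in\mathcal S_0}(\mathbb G_n(s))_+^2+o_{\mathbb P}(1)
$$
for every finite $\mathcal S_0\subseteq\mathcal S$. If $L_n$ does not diverge in probability, there are therefore $x,\eta>0$ such that
$$
\mathbb P\Big(\max_{s\in\mathcal S_0}Z(s\sqrt{f_0})\le x\Big)\ge\eta\qquad\text{for every finite }\mathcal S_0\subseteq\mathcal S.
$$
By Gaussian concentration, the expectations of these maxima are at most $K:=x+\sqrt{2\log(1/\eta)}$. By Sudakov's inequality $\mathcal S$ is totally bounded, so Lemma 4.1 applies with $\mathcal U=\mathcal F$.

Consequently, for fixed $p$ and $\tau\to\infty$, the points of every $A\in\mathscr A_{p,\tau}(u_0)$ are uniformly within $o(1)$ of the cone $\mathcal C$ generated by $\{s\sqrt{f_0}:s\in\mathcal S\}$. Hence
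$$
\delta(u_0)\le\mathbb EW(\mathcal C)=\mathbb E\Big(\sup_{s\in\mathcal S}Z(s\sqrt{f_0})\Big)_+^2\le K^2+1.
$$
Lemma 4.4 with $d=1,2,\dots$ completes the proof. ∎
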